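\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}
\newcommand{\Ub}{\overline{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Wiretapped Oblivious Transfer Capacities of
Independent Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice is connected to Bob and to a passive eavesdropper Eve by two
independent binary erasure channels, and public discussion is unlimited.
For honest-but-curious users, Mishra, Dey, Prabhakaran and Diggavi found
the capacity of $1$-of-$2$ string oblivious transfer in this setup, both
when Eve may collude with a user ($2$-privacy) and when she may not
($1$-privacy). We give a short, self-contained proof of their theorem. One
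protocol, which never aborts, attains both capacities, and its secrecy
comes down to random vectors spanning a binary vector space. The converse
is a counting argument: above capacity, some observer can write a short
list that contains a string it should not know. No earlier capacity bound
or privacy amplification theorem is used. Apart from basic properties of
mutual information, the proof needs only the inequalities of Chebyshev,
Hoeffding and Pinsker.
\end{abstract}

\section{Introduction}

Secure computation asks parties who distrust one another to evaluate a
function of their inputs while disclosing nothing else. For two parties,
the general problem reduces to oblivious transfer (OT) \cite{Kilian}, which
in turn can be built from a noisy channel \cite{CK}. In $1$-of-$2$ string
OT, Bob fetches one of Alice's two strings. The other string must stay
hidden from him, and his choice must stay hidden from her. The best string
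length per channel use is the OT capacity \cite{NW}. For honest-but-curious
users, who follow the protocol but study everything they see, Ahlswede and
Csisz\'ar \cite{AC} showed that the binary erasure channel BEC($\epsilon$)
has OT capacity $\min\{\epsilon,1-\epsilon\}$. Shekofteh and Chou \cite{SC}
recently extended this to $K$-of-$N$ OT.

Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD} added an eavesdropper who
listens through a second, independent BEC. Their main theorem gives the OT
capacity with and without collusion. Its achievability proof analyses two
protocols by means of R\'enyi entropy and privacy amplification
\cite{BBCM}. Its converse imports the two-party OT bound of \cite{AC} and
the secret key bound of \cite{AC93}. It then derives one more bound from
two further lemmas of \cite{AC}, on conditional independence and on the
continuity of conditional entropy. Pei, Kang and Liu \cite{PKL} extended
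the result without collusion to a class of correlated erasures. They too
use privacy amplification and the converse arguments of \cite{AC,MDPD}.

This paper proves the main theorem of \cite{MDPD} directly, for all erasure
probabilities and under the original definitions.

\subsection{Contributions and organization of the paper}

\begin{itemize}
\item One protocol serves both privacy regimes; only the string length
changes. Bob always decodes correctly and his choice is perfectly hidden,
so there is no abort event to track. The remaining secrecy conditions
follow from one spanning argument. The good and bad index sets in the
protocol come from \cite{Crepeau,AC}, and enlarging and hashing these sets
comes from \cite{AC,MDPD}. Labelling positions independently is familiar
from two-party protocols such as those in \cite{SWY,SC}. Reading secrecy
off the rank of a matrix goes back to Ozarow and Wyner \cite{OW}.

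\item All four upper bounds come from comparing the size of a list with
the number of possible secrets. This replaces both imported capacity
bounds, the continuity lemma and the entropy calculations. The lists are
built from the rectangle property of protocols \cite{KN}, which we prove
in the form needed. Lemma~\ref{lem:decode} is an error-probability version
of \cite[Lemma~5]{MDPD}, with a different proof. Tyagi and Narayan
\cite{TN} bounded secret key rates by counting an eavesdropper's guesses.
The auxiliary channel in the proof of Lemma~\ref{lem:eve} is an idea of
Hayashi, Tyagi and Watanabe \cite{HTW}, who built on \cite{TW}. For
erasures its likelihood ratio is an explicit power of two, so their
hypothesis testing results are not needed.
\end{itemize}

Section~\ref{sec:model} gives the model and the theorem, and
Section~\ref{sec:proof} gives the proof. Section~\ref{sec:summary} is a
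summary, and Section~\ref{sec:discussion} discusses extensions and
limitations. Three short supporting lemmas are proved in the Appendices.

\section{Problem Statement and Results}
\label{sec:model}

\subsection{Notation}

Logarithms are to base $2$, and $\bot$ denotes an erasure. We identify
$m$-bit strings with vectors in $\F^m$. For a bit $U$, we put $\Ub=1-U$.
All limits are as $n\to\infty$.

\subsection{The wiretapped channel with honest-but-curious users}

Alice holds a pair $K=(K_0,K_1)$ of $m$-bit strings and Bob holds a bit
$U$. These three inputs are independent and uniform. Each bit that Alice
transmits reaches Bob through a BEC($\epsilon_1$) and Eve through an
independent BEC($\epsilon_2$), where $\epsilon_1,\epsilon_2\in[0,1]$.

\begin{definition}
In an \emph{$(m,n)$-protocol}, Alice transmits the bits
$X=(X_1,\dots,X_n)$ one at a time. Bob receives $Y=(Y_1,\dots,Y_n)$ and Eve
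receives $Z=(Z_1,\dots,Z_n)$. Before, between and after these
transmissions, Alice and Bob exchange finitely many public messages, with
no bound on their number. Whatever a user sends may depend on that user's
input, private randomness and past observations. The order of turns is
public and is recorded, with the messages, in the transcript $\Lambda$.
\end{definition}

The views of the three parties are
\[
V_A=(K,X,\Lambda),\qquad V_B=(U,Y,\Lambda),\qquad V_E=(Z,\Lambda).
\]
Bob's output $\hat K$ is a function of $V_B$.

\begin{definition}
A rate $R$ is \emph{achievable with $1$-privacy} if some sequence of
$(m,n)$-protocols with $m/n\to R$ satisfies
\begin{align}
P[\hat K\ne K_U]&\to0,\label{eq:correct}\\
I(K_{\Ub};V_B)&\to0,\label{eq:bob}\\
I(U;V_A)&\to0,\label{eq:alice}\\
I(K,U;V_E)&\to0.\label{eq:eve}
\end{align}
It is \emph{achievable with $2$-privacy} if the sequence also satisfies the
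following stronger forms of (\ref{eq:bob}) and (\ref{eq:alice}):
\begin{align}
I(K_{\Ub};V_B,V_E)&\to0,\label{eq:bobeve}\\
I(U;V_A,V_E)&\to0.\label{eq:aliceeve}
\end{align}
The capacities $C_{1P}$ and $C_{2P}$ are the suprema of the respective
achievable rates, with rate $0$ counted as achievable.
\end{definition}

\begin{theorem}[OT capacities; Mishra et al.\ {\cite[Theorem~1]{MDPD}}]
\label{thm:main}
For honest-but-curious users and independent erasure channels,
$C_{2P}=c_2$ and $C_{1P}=c_1$, where
\[
c_2:=\epsilon_2\min\{\epsilon_1,1-\epsilon_1\},\qquad
c_1:=\min\Big\{\epsilon_1,\frac{\epsilon_2}{2},
\epsilon_2(1-\epsilon_1)\Big\}
=\begin{cases}
\epsilon_1,&\epsilon_1<\epsilon_2/2,\\
\epsilon_2/2,&\epsilon_2/2\le\epsilon_1<1/2,\\
\epsilon_2(1-\epsilon_1),&1/2\le\epsilon_1.
\end{cases}
\]
\end{theorem}

\section{One protocol and four lists: Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

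The theorem is the combination of Lemmas~\ref{lem:ach} and~\ref{lem:conv}
below.

\subsection{$1$-privacy and $2$-privacy: Achievability}

Bob gives each position a uniform score in $(0,1)$, in such a way that the
erased positions are those scoring below $\epsilon_1$. High-scoring
positions will mask the string he wants, and low-scoring positions will
mask the other one. The two ranges have equal length, so nobody else can
tell them apart.

\begin{protocol}[For any $r<c_1$ with $1$-privacy, or $r<c_2$ with
$2$-privacy]
\label{prot}
Parameters: $m=\lfloor rn\rfloor$ and $q=\min\{1/2,\,1-\epsilon_1\}$.
\begin{enumerate}
\item Alice transmits independent uniform bits $X_1,\dots,X_n$.
\item Independently for each $t$, Bob draws $\Theta_t$ uniformly from
$(0,\epsilon_1)$ if $Y_t=\bot$, and uniformly from $(\epsilon_1,1)$
otherwise. He announces $(L_0,L_1)$, where
\[
L_U=\{t:\Theta_t>1-q\},\qquad L_{\Ub}=\{t:\Theta_t<q\}.
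\]
\item Alice draws independent uniform vectors $M_1,\dots,M_n\in\F^m$. She
announces $M=(M_1,\dots,M_n)$ and
\[
\Gamma_j=K_j+\sum_{t\in L_j}X_tM_t,\qquad j=0,1.
\]
\item Bob outputs $\hat K=\Gamma_U+\sum_{t\in L_U}Y_tM_t$.
\end{enumerate}
\end{protocol}

\begin{lemma}
\label{lem:ach}
Protocol~\ref{prot} achieves every rate $0<r<c_1$ with $1$-privacy and
every rate $0<r<c_2$ with $2$-privacy.
\end{lemma}

\begin{IEEEproof}
\emph{Correctness.} Since $1-q\ge\epsilon_1$, Bob has received every
position of $L_U$. Hence $\hat K=K_U$ always.

\emph{Privacy of $U$.} The sets $L_0,L_1$ are disjoint because $q\le1/2$.
The scores are i.i.d.\ uniform on $(0,1)$ and independent of
$(K,U,X,Z,M)$. So, whatever the values of these variables, each position
independently joins $L_0$ with probability $q$ and $L_1$ with probability
$q$. Therefore $U$ is independent of $(K,X,Z,M,L_0,L_1)$. This tuple
determines $V_A$ and $V_E$, so
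\begin{equation}
I(U;V_A,V_E)=0.\label{eq:perfect}
\end{equation}

\emph{Privacy of the strings.} There are three observers to consider. Each
has a view $V$ and must not learn a secret $S$, as listed below. For each
string $K_j$ in $S$, let $T_j$ be the set of positions of $L_j$ that are
erased for the observer (for both members, in the last row). Then $T_j$ is
independent of $M$ and contains each position independently with the
probability $p$ shown.
\[
\begin{array}{l|c|c|c}
\text{Observer}&V&S&p\\ \hline
\text{Eve}&V_E&(K_0,K_1)&\epsilon_2q\\
\text{Bob}&V_B&K_{\Ub}&\min\{q,\epsilon_1\}\\
\text{Bob and Eve}&(V_B,V_E)&K_{\Ub}&\epsilon_2\min\{q,\epsilon_1\}
\end{array}
\]
The smaller of the first two values of $p$ is $c_1$, and the smallest of
all three is $c_2$. We show that $I(S;V)\to0$ in any row with $r<p$.

Let $G$ consist of $U$, $M$, the scores and Eve's erasure pattern. It is
independent of $(K,X)$ and of $S$, and it determines the sets $L_j$ and
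$T_j$. Call $G$ \emph{good} if $\{M_t:t\in T_j\}$ spans $\F^m$ for each
string $K_j$ in $S$. By Lemma~\ref{lem:span} in Appendix~\ref{app:span},
this fails with probability exponentially small in $n$.

Condition on a good value of $G$. The bits indexed by $T_j$ enter $V$ only
through the summand $\sum_{t\in T_j}X_tM_t$ of $\Gamma_j$. This summand is
the image of uniform bits under a surjective linear map, so it is uniform.
It is also independent of $K$ and of all the other bits of $X$. Thus each
string in $S$ is covered by its own one-time pad, and $V$ is independent of
$S$. Averaging over $G$ gives
\[
I(S;V,G)=I(S;V\mid G)\le 2m\,P[G\text{ is not good}]\to0 .
\]
The last two rows now give (\ref{eq:bob}) and (\ref{eq:bobeve}). The first
row gives (\ref{eq:eve}), because (\ref{eq:perfect}) implies
$I(K,U;V_E)=I(K;V_E\mid U)\le I(K;V_E,G)$.
\end{IEEEproof}

\subsection{$1$-privacy and $2$-privacy: Converse}

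\begin{lemma}
\label{lem:conv}
A rate achievable with $1$-privacy is at most $c_1$, and a rate achievable
with $2$-privacy is at most $c_2$.
\end{lemma}

Privacy is used in only one way: a list drawn up in ignorance of a secret
contains it about as often as chance predicts. Precisely, if $S$ is uniform
on a finite set $\mathcal S$ and the list $\cL\subseteq\mathcal S$ is a
function of $V$, then
\begin{equation}
\left|\,P[S\in\cL]-\frac{\E|\cL|}{|\mathcal S|}\,\right|
\le\sqrt{I(S;V)}.
\label{eq:list}
\end{equation}
This is Pinsker's inequality
$|\mu(A)-\nu(A)|^2\le\frac{\ln2}{2}D(\mu\|\nu)$ \cite[Lemma~11.6.1]{CT},
applied to the event $A=\{S\in\cL\}$ with $\mu=P_{SV}$ and
$\nu=P_S\times P_V$.

Put $d(p)=np+n^{2/3}$. By Chebyshev's inequality, a binomial $(n,p)$
variable exceeds $d(p)$ with probability $o(1)$. The lists are supplied by
the next two lemmas, which are proved in Appendix~\ref{app:conv}.

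\begin{lemma}
\label{lem:decode}
If (\ref{eq:correct}) and (\ref{eq:alice}) hold, then there are functions
$g=(g_0,g_1)$, one for each protocol in the sequence, such that
$P[g(X,\Lambda)=K]\to1$.
\end{lemma}

\begin{lemma}
\label{lem:eve}
If (\ref{eq:correct}) holds, then $V_E$ determines a list of at most
$n2^{d(\epsilon_2(1-\epsilon_1))}$ strings that contains $K_U$ with
probability $1-o(1)$.
\end{lemma}

The reason for the first is that Alice could rule out, as Bob's choice, any
string that cannot be recovered from $(X,\Lambda)$. The reason for the
second is that Eve can imitate Bob by guessing the bits that he received
and she missed.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conv}]
In each row of the following table, $S$ is a uniform string of $\ell$ bits,
and the condition in the last column gives $I(S;V)\to0$.
\[
\begin{array}{c|c|c|c|c}
V&S&\ell&p&\text{Condition}\\ \hline
V_E&(K_0,K_1)&2m&\epsilon_2&(\ref{eq:eve})\\
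V_B&K_{\Ub}&m&\epsilon_1&(\ref{eq:bob})\\
(V_B,V_E)&K_{\Ub}&m&\epsilon_1\epsilon_2&(\ref{eq:bobeve})\\
V_E&K_U&m&\epsilon_2(1-\epsilon_1)&(\ref{eq:eve})
\end{array}
\]
We claim that in each row $V$ determines a list of at most $n2^{d(p)}$
strings that contains $S$ with probability $1-o(1)$. For the fourth row
this is Lemma~\ref{lem:eve}. In the other rows, the observer knows
$\Lambda$ and misses a binomial $(n,p)$ number of the bits of $X$. If this
number exceeds $d(p)$, let the list be empty. Otherwise, the observer fills
in the missing bits in every possible way and applies $g$ to each
completion. By Lemma~\ref{lem:decode}, the results include $K$ with
probability $1-o(1)$. In the second and third rows the observer knows $U$
and keeps only component $\Ub$ of each result. This proves the claim.

By (\ref{eq:list}), we get $1-o(1)\le n2^{d(p)-\ell}$, and so
$\ell\le np+o(n)$. For a rate $R$ achievable with $1$-privacy, rows 1, 2
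and 4 give $R\le c_1$. With $2$-privacy, rows 3 and 4 give $R\le c_2$.
\end{IEEEproof}

\section{Summary}
\label{sec:summary}

We reproved the $1$-private and $2$-private OT capacities of two
independent erasure channels for honest-but-curious users. Both halves of
the proof count the bits that an observer misses. Below capacity, there are
enough of them for a random linear map to turn them into one-time pads.
Above capacity, there are so few that guessing them narrows a secret down
to a negligible fraction of its possible values.

\section{Discussion and open problems}
\label{sec:discussion}

\begin{itemize}
\item Mishra et al.\ note that their converse survives when the leakages in
(\ref{eq:bob}), (\ref{eq:eve}) and (\ref{eq:bobeve}) are only $o(n)$. So
does this one. The lists were built from (\ref{eq:correct}) and
(\ref{eq:alice}) alone. Conditioning on whether $S$ is in the list gives
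$H(S\mid V)\le1+\log(n2^{d(p)})+o(\ell)$, and hence again
$\ell\le np+o(n)$.

\item The converse also tolerates constant errors. Replace each mutual
information in (\ref{eq:bob})--(\ref{eq:aliceeve}) by the total variation
distance between the joint law and the product of its marginals. Require
only that these distances and the error probability be at most a fixed
$\eta<1/5$. Then (\ref{eq:list}) holds with $\eta$ on the right, and
(\ref{eq:gfails}) below shows that $g$ fails with probability at most
$4\eta$. Each row gives $1-5\eta-o(1)\le n2^{d(p)-\ell}$, so the upper
bounds are unchanged.

\item The proof also gives the $1$-of-$N$ formulas stated in
\cite[Theorem~2]{MDPD}, for fixed $N$ and with $K_{\Ub}$ read as the tuple
of unchosen strings. Take $q=\min\{1/N,1-\epsilon_1\}$ and define $L_U$ as
before. Put each $t$ with $\Theta_t<(N-1)q$ into one of the other $N-1$
sets, independently and uniformly. In the first table, $\min\{q,\epsilon_1\}$
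becomes $\min\{q,\epsilon_1/(N-1)\}$. In the second, the lengths become
$Nm$, $(N-1)m$, $(N-1)m$ and $m$. The constant factors $2$ in
(\ref{eq:gfails}) and (\ref{eq:evefails}) become $N$. The capacities with
$2$-privacy and $1$-privacy are therefore
\[
\epsilon_2\min\Big\{\frac{\epsilon_1}{N-1},1-\epsilon_1\Big\}
\quad\text{and}\quad
\min\Big\{\frac{\epsilon_1}{N-1},\frac{\epsilon_2}{N},
\epsilon_2(1-\epsilon_1)\Big\}.
\]

\item We have not treated the other models of \cite{MDPD}: malicious users,
two legitimate receivers, and the degraded channel. In particular,
(\ref{eq:perfect}) uses the independence of the two erasure patterns. For
correlated patterns, \cite{PKL} leaves the $1$-private capacity open when
Eve is more likely to miss a bit that Bob receives than a bit that he
misses.
\end{itemize}

\appendices

\section{Random vectors over the binary field}
\label{app:span}

\begin{lemma}
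\label{lem:span}
Let $M_1,\dots,M_n$ be independent and uniform in $\F^m$, with $m\le rn$.
Let $T\subseteq\{1,\dots,n\}$ be independent of them and contain each index
independently with probability $p>r$. Put $\delta=(p-r)/2$. Then
$\{M_t:t\in T\}$ fails to span $\F^m$ with probability at most
$e^{-2\delta^2n}+2^{-\delta n}$.
\end{lemma}

\begin{IEEEproof}
Hoeffding's inequality \cite{Hoeffding} gives
$P[\,|T|<(p-\delta)n\,]\le e^{-2\delta^2n}$. Now fix $T$ with
$|T|\ge(p-\delta)n$. The vectors fail to span only if some nonzero linear
form vanishes on all of them. There are fewer than $2^m$ such forms, and
each vanishes on all of them with probability $2^{-|T|}$. The union bound
gives $2^{m-|T|}\le2^{-\delta n}$.
\end{IEEEproof}

\section{Constructing the lists: Proofs of Lemmas~\ref{lem:decode}
and~\ref{lem:eve}}
\label{app:conv}

\subsection{The rectangle property}

Run a protocol over any memoryless channel $w(y,z|x)$, regarded as a
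sequence of independent random maps from inputs to output pairs. By
induction on the steps, a completed run has the outcome
$(k,u,x,y,z,\lambda)$ exactly when three events occur:
\begin{itemize}
\item $K=k$, and Alice's private randomness makes her produce $x$ and her
part of $\lambda$ when she is handed Bob's part of $\lambda$;
\item $U=u$, and Bob's private randomness makes him produce his part of
$\lambda$ when he is handed $y$ and Alice's part of $\lambda$;
\item for every $t$, the $t$th map sends $x_t$ to $(y_t,z_t)$.
\end{itemize}
These events involve independent sources of randomness. Hence the outcome
has probability
\begin{equation}
a(k,x,\lambda)\,b(u,y,\lambda)\prod_{t=1}^n w(y_t,z_t|x_t),
\label{eq:product}
\end{equation}
where $a$ and $b$, the probabilities of the first two events, do not depend
on the channel. The true law $P$ has $w(y,z|x)=w_1(y|x)w_2(z|x)$, where
$w_i$ is the BEC($\epsilon_i$).

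\subsection{Proof of Lemma~\ref{lem:decode}}

Let $g_j=g_j(X,\Lambda)$ be a most likely value of $K_j$ given
$(X,\Lambda)$. In (\ref{eq:product}), $k$ appears only in
$a(k,x,\lambda)$. So conditioning further on $(U,Y)$ does not change the
law of $K$, and $g_U$ is a most likely value of $K_U$ given
$(X,\Lambda,U,Y)$. Bob's output is a function of these variables, so
$P[g_U\ne K_U]\le P[\hat K\ne K_U]$.

Alice's view determines the list $\cL=\{j:g_j\ne K_j\}\subseteq\{0,1\}$,
which contains $U$ exactly when $g_U\ne K_U$. Applying (\ref{eq:list}) with
$S=U$ and $V=V_A$ gives
\begin{equation}
P[g(X,\Lambda)\ne K]\le\E|\cL|
\le2\Big(P[\hat K\ne K_U]+\sqrt{I(U;V_A)}\Big).
\label{eq:gfails}
\end{equation}
The right side tends to $0$ by (\ref{eq:correct}) and (\ref{eq:alice}).
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:eve}}

Consider a second experiment, with law $Q$. The protocol and Eve's channel
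are unchanged, but Bob's BEC is fed with $Z_t$ when $Z_t\ne\bot$ and with a
fresh fair bit when $Z_t=\bot$. The users' rules are extended arbitrarily
to situations that cannot arise under $P$, and all events below refer to
completed runs only. The new channel has the form
$w_2(z|x)\tilde w(y|z)$, so (\ref{eq:product}) gives
\[
Q(k,u,x,y,z,\lambda)
=\Big[a(k,x,\lambda)\prod_t w_2(z_t|x_t)\Big]
\Big[b(u,y,\lambda)\prod_t\tilde w(y_t|z_t)\Big].
\]
This has two consequences.
\begin{enumerate}
\item[(i)] For fixed $(z,\lambda)$, the first bracket depends only on
$(k,x)$ and the second only on $(u,y)$. So under $Q$, the variables $K$ and
$\hat K$ are independent given $V_E$.
\item[(ii)] Let $\Delta$ be the number of positions with $Y_t\ne\bot$ and
$Z_t=\bot$. On an outcome that is possible under $P$, the ratio
$w_1(y_t|x_t)/\tilde w(y_t|z_t)$ is $2$ at these positions and $1$
elsewhere. So its probability under $P$ is $2^{\Delta}$ times its
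probability under $Q$.
\end{enumerate}

Put $d=d(\epsilon_2(1-\epsilon_1))$ and $\theta=2^{-d}/n$. On seeing
$V_E=v$, Eve forms the list
\[
\cL=\{s:\ Q[\hat K=s\mid V_E=v]\ge\theta\},
\]
taken to be empty if $Q[V_E=v]=0$. It has at most $1/\theta=n2^d$ members.
Given $V_E$ and a value of $K_j$ outside $\cL$, the $Q$-probability that
$\hat K$ takes this value is less than $\theta$, by (i). Hence
$Q[\hat K=K_j\notin\cL]\le\theta$ for $j=0,1$. By (ii),
\begin{align}
P[K_U\notin\cL]
&\le P[\hat K\ne K_U]+P[\Delta>d]+2^d\,Q[\hat K=K_U\notin\cL]\nonumber\\
&\le P[\hat K\ne K_U]+P[\Delta>d]+\frac2n .
\label{eq:evefails}
\end{align}
Under $P$, the variable $\Delta$ is binomial
$(n,\epsilon_2(1-\epsilon_1))$, so all three terms tend to $0$.
\hfill$\blacksquare$

\end{document}
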